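# A Short Proof of Discretization Consistency for Unrolled Networks with Nemytskii Neural Operators

Claude

*Autonomous unpublished manuscript*

## Abstract

An unrolled network whose prior is a neural operator can be run on any grid with one set of parameters. For the Nemytskii neural operator (NNO), Xu, Tang and Li proved that the grid outputs approximate a single continuum output, up to a data-consistency error and an aliasing error, and gave rates for the latter. We give a shorter proof of their theorem at full strength, based on two exact identities. First, the samples of the continuum output are the output of the grid network with shifted biases, so the error bound is just Lipschitz dependence on biases. Second, an aliasing error is the grid mean of an iterated difference between a function and its box average, which gives both rates. The proof needs no recursion for the discretization error, no aliasing formula and no Sobolev spaces. Its propagation factors are no larger than the original ones.

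## 1. Introduction

Unrolled networks reconstruct an image in a fixed number of stages, each made of a data-consistency update and a learned prior [8]. When the prior is a neural operator [3], the stages act on functions, and the pixel grid can be chosen after training. One then needs to know that different grids compute nearly the same image.

Xu, Tang and Li [11] established this for the NNO prior. Their main result [11, Theorem 3.1] bounds the distance between the grid output and the sampled continuum output by a weighted sum of local errors. It also shows that the aliasing terms decay faster than any power of the grid size for smooth features, and at first order for features with interfaces. Their proof derives an error inequality for each type of operation and solves the resulting recursion on the computational graph. The two rates come from separate arguments, one using the aliasing formula and Sobolev norms, the other the rectangle rule. We know of no other proof.

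The closest earlier results concern neural operators without data-consistency steps. Lanthaler et al. [5] bound the discretization error of Fourier neural operators in terms of Sobolev regularity, and Bendahi et al. [1] extend the analysis to state space models. Both follow the error from layer to layer. Mis et al. [7] instead prove Hölder stability with respect to a Wasserstein distance between discretizations. That distance is at least of order $1/N$ between a grid of spacing $1/N$ and the continuum, so their estimate does not give the smooth rate considered here.

We argue by backward error analysis, in which a discrepancy is expressed as a perturbation of the data of a computation. The idea goes back to Wilkinson [10], is closely related to the stability and consistency principle [6], and has been applied to rounding errors in neural networks [2]. Here the local errors of [11] turn out to be exactly the norms of biases that make the grid network reproduce the continuum network. For the rates we use box averages, or Steklov means, a classical tool in quadrature [9]. The quadrature rates themselves are well known; see [4] for the smooth periodic case. Our contribution is the resulting short proof. We recall the network (Section 2), state the results (Section 3), and compare the two proofs (Section 4).

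## 2. Method

### 2.1. Function-Space Unrolling with the NNO Prior

We use the network of [11] on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. As there, continuum fields are real, square integrable and defined at every point, so that they can be sampled. Channels carry the Euclidean norm. Write $e_\kappa(x)=e^{2\pi i\kappa\cdot x}$ and $\widehat w(\kappa)=\int w\,e_{-\kappa}$.

Fix the measurements $y$, the parameters $\Theta$ and the initial reconstruction $u^0$. Stage $k=0,\dots,K-1$ computes

$$
\begin{aligned}
v^k&=\mathcal G_k(u^k),\\
f^{k,0}&=\gamma_k(\cdot,v^k),\\
f^{k,\ell}&=f^{k,\ell-1}+\phi_{k,\ell}\big(\cdot,H[\psi_{k,\ell}]f^{k,\ell-1}\big),\qquad \ell=1,\dots,L,\\
u^{k+1}&=v^k+\xi_k(\cdot,f^{k,L}).
\end{aligned}
\tag{1}
$$

Here $\mathcal G_k$ is the data-consistency update, the features $f^{k,\ell}$ have $c$ channels, and $\gamma_k,\phi_{k,\ell},\xi_k$ act pointwise. The spectral step $H[\psi]$ replaces each $\widehat w(\kappa)\in\mathbb C^c$ by $\psi(\kappa,\widehat w(\kappa))$, inverts the Fourier transform and takes the real part.

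Outside a fixed finite band $B\subset\mathbb Z^d$, called $\mathcal B_{\rm train}$ in [11], each $\psi(\kappa,\cdot)$ is the identity. Only the coefficients in $B$ change, so

$$
H[\psi]w=w+\operatorname{Re}\sum_{\kappa\in B}\big(\psi(\kappa,\widehat w(\kappa))-\widehat w(\kappa)\big)e_\kappa .
\tag{2}
$$

As in [11], this formula specifies $H[\psi]w$ at every point.

### 2.2. Discretization

Let $\mathcal S_N$ denote sampling at the nodes $x_j=j/N$, $j\in\{0,\dots,N-1\}^d$. For a grid function $g$, put

$$
\|g\|_N^2=N^{-d}\sum_j|g_j|^2,\qquad a_N[g](\kappa)=N^{-d}\sum_j g_j\,e_{-\kappa}(x_j),
$$

where $\kappa$ ranges over $K_N=\{-\lfloor N/2\rfloor,\dots,\lceil N/2\rceil-1\}^d$.

The grid network starts from $\mathcal S_Nu^0$ and runs (1) at the nodes. It uses a grid update $\mathcal G_{k,N}$ in place of $\mathcal G_k$, and $a_N$ in place of the Fourier transform. Its output is $u_N^K$. For $B\subset K_N$, its spectral step is

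$$
H_N[\psi]g=g+\operatorname{Re}\sum_{\kappa\in B}\big(\psi(\kappa,a_N[g](\kappa))-a_N[g](\kappa)\big)\mathcal S_Ne_\kappa .
\tag{3}
$$

## 3. Theoretical Analysis

We state the main theorem first (Section 3.1), and then its companion for training losses (Section 3.2). Appendix A proves both without using any result of [11].

### 3.1. Discretization Consistency

The data-consistency error and the aliasing error are

$$
\varepsilon_k^{\rm data}(N)=\|\mathcal G_{k,N}(\mathcal S_Nu^k)-\mathcal S_N\mathcal G_k(u^k)\|_N,
\qquad
a_{N,B}(w)=\|a_N[\mathcal S_Nw]-\widehat w\|_{\ell^2(B)} .
$$

Following [11], a field $w$ is *piecewise Lipschitz with finitely many $C^1$ interfaces* if it is bounded and is Lipschitz, with one constant, on all segments that miss a finite union $\Sigma$ of compact $C^1$ hypersurfaces. Apart from boundedness, its values on $\Sigma$ are unrestricted.

**Theorem 3.1** ([11, Theorem 3.1]). *Consider grids with $B\subset K_N$. Suppose that the $\mathcal G_{k,N}$ are Lipschitz uniformly in $N$, that $\gamma_k(x,\cdot)$, $\phi_{k,\ell}(x,\cdot)$, $\xi_k(x,\cdot)$ are Lipschitz uniformly in $x$, and that each $\psi_{k,\ell}(\kappa,\cdot)$ is Lipschitz.*

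*(a) There are factors $\Lambda'_k,\Lambda_{k,\ell}$, depending only on these Lipschitz constants and on $K,L$, such that on every such grid*

$$
\|u_N^K-\mathcal S_Nu^K\|_N\le\sum_{k=0}^{K-1}\Lambda'_k\,\varepsilon_k^{\rm data}(N)+\sum_{k=0}^{K-1}\sum_{\ell=1}^{L}\Lambda_{k,\ell}\,a_{N,B}(f^{k,\ell-1}).
\tag{4}
$$

*(b) Let $w=f^{k,\ell-1}$. If $w\in C^\infty(\mathbb T^d)$, its term in (4) is $O(N^{-\beta})$ for all $\beta>0$. If $w$ is piecewise Lipschitz with finitely many $C^1$ interfaces, its term is $O(N^{-1})$.*

In [11] the pointwise maps are assumed smooth with bounded derivatives, which implies the hypothesis above.

**Interpretation.** At the nodes, passing from the grid to the continuum amounts to changing some biases of the grid network. The errors on the right of (4) are the sizes of these changes, and the factors measure the sensitivity of the output to them. Part (b) is a statement about finitely many Riemann sums and does not involve the network.

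### 3.2. Mixed-Resolution Training

Let $I_N$ be trigonometric interpolation, as specified in Appendix A.4, and let $T_N$ be the orthogonal projection of $L^2$ onto its range. Given pairs $(y_i,u_i^\dagger)$, $i=1,\dots,n$, write $u_i$ and $u_{i,N}$ for the continuum and grid outputs, and set

$$
\begin{aligned}
\mathcal L&=\tfrac1n\textstyle\sum_i\|u_i-u_i^\dagger\|^2,&
\mathcal L_N&=\tfrac1n\textstyle\sum_i\|u_{i,N}-\mathcal S_NT_Nu_i^\dagger\|_N^2,\\
\widehat\varepsilon_N^2&=\tfrac1n\textstyle\sum_i\|u_i^\dagger-T_Nu_i^\dagger\|^2,&
\delta_N^2&=\tfrac1n\textstyle\sum_i\|I_Nu_{i,N}-u_i\|^2 .
\end{aligned}
$$

**Theorem 3.2** ([11, Theorem 3.3]). *Let $r_N=(\mathcal L_N+\widehat\varepsilon_N^2)^{1/2}$. For every $\Theta$, all finitely supported weights $\pi_N\ge0$ with sum one, and all $N,N'$,*

$$
\Big|\sum_N\pi_Nr_N^2-\mathcal L\Big|\le\sum_N\pi_N\delta_N\big(2\sqrt{\mathcal L}+\delta_N\big),
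\qquad |r_N-r_{N'}|\le\delta_N+\delta_{N'} .
$$

**Interpretation.** Since $\widehat\varepsilon_N$ does not depend on $\Theta$, single-grid and mixed losses approximate $\mathcal L$ up to an additive constant. We include this result for completeness. Its original proof is already short, and we follow it.

## 4. Comparison with the Original Proof

| Claim | Proof in [11, Appendix A] | Proof here |
|---|---|---|
| Bound (4) | Error inequalities for four types of operation, then a propagation lemma | A substitution (Lemma A.1), then composition of Lipschitz maps |
| Smooth rate | Fourier series, aliasing formula, Sobolev norms and a lattice sum | Lemma A.2 and the mean value inequality |
| Interface rate | A separate quadrature lemma, using the volume of a tube around $\Sigma$ | Lemma A.2 and a direct count of cells |

The arguments share formula (2), the discrete Parseval identity, and the usual separation of the cells that meet an interface from those that do not. The main difference is in part (a). We relate the continuum and the grid only through an equality, and make a single estimate, on a finite-dimensional network. The propagation factors do not increase: where the original proof multiplies an error by $2+L_\psi$ at a spectral step, ours uses $\max(1,L_\psi)$ (Appendix A.3).

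## 5. Conclusion

Discretization consistency of unrolled NNO networks follows from two identities. Sampling the continuum network shifts the biases of the grid network, and the rectangle rule is exact on box averages. The first identity gives the error bound, and the second gives both rates.

## LLM Usage Statement

This paper, including its proofs, was written by an AI model (Claude).

## A. Proofs for Section 3

### A.1. Setting and Conventions

**Biases.** Let $p_k$ be real grid functions, and let $q_{k,\ell}:B\to\mathbb C^c$, extended by zero outside $B$. Denote by $U_N(p,q)$ the output of the grid network after the replacements

$$
\mathcal G_{k,N}\ \to\ \mathcal G_{k,N}+p_k,
\qquad
\psi_{k,\ell}(\kappa,z)\ \to\ \psi_{k,\ell}\big(\kappa,z+q_{k,\ell}(\kappa)\big)-q_{k,\ell}(\kappa).
$$

Thus $U_N(0,0)=u_N^K$.

**Averages.** For bounded measurable $g:\mathbb T^d\to\mathbb C^c$, define the grid mean and the box average by

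$$
Qg=N^{-d}\sum_jg(x_j),\qquad Mg(x)=N^d\int_{[0,1/N]^d}g(x+t)\,dt .
$$

The *cell* of the node $x_j$ is $x_j+[0,1/N]^d$. Spatial distances are taken in the maximum norm, and $\|g\|_\infty$ is the supremum of $|g|$ over all points.

### A.2. Two Lemmas

**Lemma A.1** (Sampling shifts the biases). *We have $\mathcal S_Nu^K=U_N(p,q)$ for*

$$
p_k=\mathcal S_N\mathcal G_k(u^k)-\mathcal G_{k,N}(\mathcal S_Nu^k),
\qquad
q_{k,\ell}=\big(\widehat{f^{k,\ell-1}}-a_N[\mathcal S_Nf^{k,\ell-1}]\big)\big|_B .
$$

*Proof.* The biased network starts from $\mathcal S_Nu^0$, so it suffices to check that the samples of the fields in (1) satisfy its equations. Sums and pointwise maps commute with sampling. The data-consistency equation holds by the choice of $p_k$.

At a spectral step with input $\mathcal S_Nw$, where $w=f^{k,\ell-1}$, the replacement turns the coefficient in (3) into $\psi_{k,\ell}(\kappa,z)-z$ with

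$$
z=a_N[\mathcal S_Nw](\kappa)+q_{k,\ell}(\kappa)=\widehat w(\kappa).
$$

This is the coefficient in (2). ∎

**Lemma A.2** (Quadrature error). *For every integer $m\ge1$,*

$$
Qg-\int g=Q(I-M)^mg .
$$

*Proof.* The cells tile the torus, so $QMg=\int g$. This is the case $m=1$. Since $M$ preserves integrals, $(I-M)^mg$ has integral zero. Applying the case $m=1$ to this function gives $Q(I-M)^mg=Q(I-M)^{m+1}g$. ∎

### A.3. Proof of Theorem 3.1

*(a)* The map $U_N$ is built by a finite sequence of operations whose length and order do not depend on $N$. They are sums and differences, real parts, the transforms $a_N^{\pm1}$, the updates $\mathcal G_{k,N}$, and entrywise applications of $\gamma,\phi,\xi,\psi$. The transforms are isometries between $\|\cdot\|_N$ and $\ell^2(K_N)$ by Parseval's identity. The other operations are Lipschitz uniformly in $N$ by hypothesis, since entrywise application preserves a Lipschitz bound and $\psi$ is the identity outside the finite set $B$. Hence $U_N$ has a Lipschitz constant $\Lambda$ independent of $N$:

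$$
\|U_N(0,0)-U_N(p,q)\|_N\le\Lambda\Big(\sum_k\|p_k\|_N+\sum_{k,\ell}\|q_{k,\ell}\|_{\ell^2(B)}\Big).
$$

For the biases of Lemma A.1, this is (4).

*(b)* Fix $\kappa\in B$ and put $g=w\,e_{-\kappa}$. By Lemma A.2,

$$
a_N[\mathcal S_Nw](\kappa)-\widehat w(\kappa)=Q(I-M)^mg\qquad(m\ge1).
\tag{5}
$$

As $B$ is finite and fixed, it suffices to bound (5).

*Smooth fields.* Let $|g|_r=\max_{|\alpha|=r}\|\partial^\alpha g\|_\infty$. Since $M$ commutes with derivatives, the mean value inequality gives $|(I-M)g|_r\le(d/N)\,|g|_{r+1}$. Applying this $m$ times bounds (5) by $(d/N)^m|g|_m$. Take $m\ge\beta$.

*Fields with interfaces.* Take $m=1$. Like $w$, the function $g$ is bounded and is Lipschitz, say with constant $L_g$, on segments that miss $\Sigma$. So $|g-Mg|\le L_g/N$ at each node whose cell misses $\Sigma$, and $|g-Mg|\le2\|g\|_\infty$ at every node.

By compactness, $\Sigma$ is covered by finitely many, say $J$, images of $[0,1]^{d-1}$ under $1$-Lipschitz maps: restrict local $C^1$ parametrizations to small cubes and rescale. Cut $[0,1]^{d-1}$ into $N^{d-1}$ cubes of side $1/N$. The image of each lies in a cube of side $1/N$, which meets at most $3^d$ cells. The fraction of cells that meet $\Sigma$ is therefore at most $3^dJ/N$, and (5) is bounded by

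$$
\big(L_g+2\cdot3^dJ\,\|g\|_\infty\big)/N. \qquad ∎
$$

**Explicit factors.** The theorem does not require values for the factors, but they are easy to read off. Let $L_{\mathcal G},L_\gamma,L_\phi,L_\xi,L_\psi$ be the Lipschitz bounds, the last taken over $\kappa\in B$. For any fixed biases, a spectral step is $\max(1,L_\psi)$-Lipschitz in its input. A block and a prior then have Lipschitz constants

$$
b=1+L_\phi\max(1,L_\psi),\qquad D=1+L_\xi\,b^L L_\gamma .
$$

A spectral step is also $(1+L_\psi)$-Lipschitz in its bias. Changing one bias at a time gives (4) with

$$
\Lambda'_k=D\,(L_{\mathcal G}D)^{K-1-k},
\qquad
\Lambda_{k,\ell}=(1+L_\psi)\,L_\phi\,b^{L-\ell}L_\xi\,(L_{\mathcal G}D)^{K-1-k}.
$$

The recursion of [11] yields the same products with $2+L_\psi$ in place of $\max(1,L_\psi)$. The comparison is unchanged if each layer keeps its own constants.

### A.4. Proof of Theorem 3.2

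Let $\operatorname{cas}=\cos+\sin$ be Hartley's function, and let $V_N$ be the real span of the $N^d$ functions $\prod_{s=1}^d\operatorname{cas}(2\pi\kappa_sx_s)$, $\kappa\in-K_N$. Because $\operatorname{cas}a\,\operatorname{cas}b=\cos(a-b)+\sin(a+b)$, these functions are orthonormal both in $L^2$ and on the grid. So $\mathcal S_N$ maps $V_N$ isometrically onto the real grid functions. Its inverse is $I_N$, which agrees with the interpolation of [11], including at the Nyquist frequencies.

Since $I_Nu_{i,N}-T_Nu_i^\dagger\in V_N$ is orthogonal to $u_i^\dagger-T_Nu_i^\dagger$,

$$
r_N^2=\tfrac1n\textstyle\sum_i\|I_Nu_{i,N}-u_i^\dagger\|^2 .
$$

The triangle inequality gives $|r_N-\sqrt{\mathcal L}|\le\delta_N$, which implies the second claim. It also gives $|r_N^2-\mathcal L|\le\delta_N(2\sqrt{\mathcal L}+\delta_N)$, and averaging with the weights $\pi_N$ proves the first. ∎
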